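# Small Strongly Admissible Labellings: under SETH, Even a Coarse Approximation Takes Time Factorial in the Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A strongly admissible labelling explains why an argument is in the grounded extension, and a small labelling is a short explanation. Caminada and Harikrishnan compute such labellings in polynomial time, without a guarantee on their size. We determine what a guarantee costs in terms of treewidth. For a framework with $n$ arguments, given with a tree decomposition of width $w$, a smallest labelling can be computed in time $w!\cdot 2^{O(w)}\cdot n$. Our main result is that giving up minimality saves almost none of this time. Assuming the Strong Exponential Time Hypothesis (SETH), for every $\varepsilon\in(0,1)$, no algorithm with runtime $(w!)^{1-\varepsilon}n^{O(1)}$ can guarantee a labelling within a factor $2^{(w+\log n)^{1-\varepsilon}}$ of the smallest, even on bipartite frameworks. This factor cannot be raised to $(w!)^{\varepsilon}$, which is attainable in polynomial time. The factorial is caused by the min-max numbering: a smallest admissible labelling can be computed in time $2^{O(w)}\cdot n$.

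## 1 Introduction

A user who asks why an argument is in the grounded extension does not usually want to see the whole extension. A *strongly admissible* labelling that labels the argument $\mathtt{in}$ is enough, and its min-max numbering shows that the defence is not circular. Strong admissibility is due to Baroni and Giacomin [4], and its labelling form was developed by Caminada and Dunne [7].

Finding the smallest such labelling is intractable [8]. Dvořák and Wallner [13] showed that it is NP-hard even to approximate the size of a smallest strongly admissible set within a constant factor. Caminada and Harikrishnan [9] therefore gave up minimality in return for speed. Their Algorithm 3 constructs a labelling bottom-up and prunes it along the min-max numbering. On competition benchmarks its output is on average 3% larger than the optimum, but it comes with no guarantee.

A standard way to obtain guarantees is to exploit the structure of the framework, in particular its treewidth $w$ [12]. One might hope for a range of algorithms between the heuristic and an exact method, such as one that returns at most twice the optimum in time $2^{O(w)}n^{O(1)}$. We show that under SETH there is essentially no such range. Given a tree decomposition of width $w$, the following holds for every $\varepsilon\in(0,1)$.

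| Guarantee, relative to the optimum | Runtime | |
|---|---|---|
| exact | possible in $w!\cdot 2^{O(w)}\cdot n$ | Theorem 2 |
| factor $O\big(2^{(w+\log n)^{1-\varepsilon}}\big)$ | impossible in $(w!)^{1-\varepsilon}n^{O(1)}$ under SETH | Theorem 9 |
| factor $(w!)^{\varepsilon}$ | possible in polynomial time | Theorem 3 |

The second row is the main result, and it covers every constant factor. The first row shows that the exponent of $w!$ in its runtime is optimal. The third row shows that the exponent of $w$ in its approximation factor is optimal.

Lower bounds of the form $2^{\Omega(w\log w)}$ under the Exponential Time Hypothesis (ETH) go back to Lokshtanov, Marx and Saurabh [18]. The ones closest to our setting concern directed feedback vertex set [6] and normal answer set programs [14], where the cost likewise comes from having to order arguments or vertices. Those results are about exact computation and leave the constant in the exponent open. Ours determines the constant and holds for approximation, without assuming a gap version of ETH or SETH. We are not aware of earlier treewidth bounds for smallest strongly admissible labellings.

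The proof lets the order of about $w$ arguments, as given by the min-max numbering, store a string of almost $w\log w$ bits. The rest of the framework carries out an interactive proof that this string encodes a satisfying assignment. The interaction adds only a constant to the width, and cheating in it makes the labelling larger.

Section 2 recalls the definitions, and Section 3 gives the two upper bounds. Section 4 proves the lower bound. Section 5 discusses the result and the origins of its techniques. Section 6 compares it with plain admissibility and extends it to strongly admissible sets.

## 2 Preliminaries

All frameworks are finite, and logarithms are to base 2. We write $[s]$ for $\{1,\dots,s\}$.

**Definition 1.** An *argumentation framework* is a pair $(Ar,att)$, where $att\subseteq Ar\times Ar$ is the attack relation. A *labelling* maps each argument to $\mathtt{in}$, $\mathtt{out}$ or $\mathtt{undec}$. It is *admissible* iff all attackers of each $\mathtt{in}$ argument are $\mathtt{out}$, and each $\mathtt{out}$ argument has an $\mathtt{in}$ attacker. Its *size* is the number of $\mathtt{in}$ and $\mathtt{out}$ arguments.

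**Definition 2 ([7]).** The *min-max numbering* of an admissible labelling assigns values in $\mathbb N\cup\{\infty\}$ as follows.

- An $\mathtt{in}$ argument gets one plus the largest number of its attackers, where $\max\emptyset=0$.
- An $\mathtt{out}$ argument gets one plus the smallest number of its $\mathtt{in}$ attackers.

The labelling is *strongly admissible* iff no argument is numbered $\infty$.

The numbering exists and is unique, and an argument $A$ is in the grounded extension iff some strongly admissible labelling labels it $\mathtt{in}$ [7]. For such a *main argument* $A$, let $\mathrm{opt}(A)$ be the least size of such a labelling. An algorithm has *ratio* $\rho$ if it always returns such a labelling of size at most $\rho\cdot\mathrm{opt}(A)$.

It will be convenient to replace the numbering by an order.

**Lemma 1.** *A labelling is strongly admissible iff its $\mathtt{in}$ and $\mathtt{out}$ arguments can be linearly ordered so that*

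- *(O1) every attacker of an $\mathtt{in}$ argument is $\mathtt{out}$ and precedes it, and*
- *(O2) every $\mathtt{out}$ argument is preceded by one of its $\mathtt{in}$ attackers.*

*Proof.* Given a strongly admissible labelling, sort its arguments by min-max number. Conversely, (O1) and (O2) imply admissibility, and by induction the $j$-th argument has min-max number at most $j$. ∎

**Definition 3.** A *tree decomposition* of a framework is a tree whose nodes carry sets of arguments, called *bags*. The two ends of each attack must share a bag, and the bags containing any given argument must form a nonempty subtree. The *width* is the largest size of a bag minus one.

Throughout, the input consists of a framework with $n$ arguments, a main argument in its grounded extension, and a tree decomposition of width $w$ with $O(n)$ bags.

Small width does not by itself help the algorithm of [9]. As an example, let $B$ attack the main argument $A$, and let $C$ and $R_1$ attack $B$. Let $R_{i+1}$ attack $R_i$ for $i\le4$. For each $i\in[q]$, where $q\ge2$, let $P_i$ attack $C$ and let $Q_i$ attack $P_i$. This framework is a tree with $n=2q+8$. In its grounded labelling, $C$ is numbered 3 and $R_1$ is numbered 5. Algorithm 3 of [9] therefore answers $B$ with $C$ and returns a labelling of size $n-5$. Answering with $R_1$ gives size 7.

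We use two hypotheses [15, 16]. ETH states that for some $\delta>0$, 3-SAT with $N$ variables cannot be decided in time $O(2^{\delta N})$. SETH states that for every $\delta>0$ there is a $d$ such that $d$-SAT cannot be decided in time $O(2^{(1-\delta)N})$.

## 3 The Upper Bounds

The exact algorithm is a standard dynamic program that stores an order for each bag, as is done for target set selection in [5].

**Theorem 2.** *A smallest strongly admissible labelling that labels $A$ $\mathtt{in}$ can be computed in time $w!\cdot2^{O(w)}\cdot n$.*

*Proof.* Convert the decomposition into a nice one of the same width with $O((w+1)n)$ nodes [11]. Its root and leaves have empty bags, and each inner node introduces an argument, forgets an argument, or joins two children with the same bag. For a node $t$, let $B_t$ be its bag and $V_t$ the union of the bags in its subtree.

A *partial solution* at $t$ is a labelling of $V_t$, with a linear order on its $\mathtt{in}$ and $\mathtt{out}$ arguments, such that:

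- (O1) holds for the attacks within $V_t$;
- (O2) holds for the $\mathtt{out}$ arguments of $V_t\setminus B_t$;
- $A$ is $\mathtt{in}$ if $A\in V_t$.

Its *signature* consists of the labels on $B_t$, the order induced on $B_t$, and the set of $\mathtt{out}$ arguments of $B_t$ that already satisfy (O2). We call the latter *answered*. There are at most $4^{w+1}(w+1)!$ signatures. For each, we compute the least size of a partial solution.

1. *Introducing $x$.* All neighbours of $x$ in $V_t$ belong to $B_t$. Try each label for $x$ (only $\mathtt{in}$ if $x=A$) and, unless it is $\mathtt{undec}$, each position in the order of the bag. Check (O1) for the attacks involving $x$, and update the answered set. Any such position can be realised in the order of the child's partial solution.
2. *Forgetting $x$.* Discard the signatures in which $x$ is $\mathtt{out}$ and unanswered, and delete $x$ from the others.
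3. *Joining.* Combine signatures with the same labels and order. Take the union of their answered sets, add their sizes, and subtract the size of the labelling on $B_t$. This is correct because no attack joins the two sides outside $B_t$, and two linear orders that agree on their common elements have a common extension.

Each node takes time $w!\cdot2^{O(w)}$. By Lemma 1, the entry at the root is $\mathrm{opt}(A)$, and a labelling is recovered by tracing back. ∎

Combining this algorithm with the heuristic gives a weak guarantee in polynomial time.

**Theorem 3.** *For every fixed $\varepsilon>0$, ratio $(w!)^{\varepsilon}$ can be attained in polynomial time.*

*Proof.* If $n\le(w!)^{\varepsilon}$, run Algorithm 3 of [9], whose output has size at most $n$. Otherwise $w!<n^{1/\varepsilon}$, and the algorithm of Theorem 2 takes polynomial time. ∎

## 4 The Lower Bound

The reduction has four steps. We turn a formula into a game that inspects one bit of a string, and then store the string in a linear order. We next turn the game into a framework whose optimum differs by a constant factor between satisfiable and unsatisfiable formulas. Finally, we enlarge this factor without increasing the width.

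Fix an integer $d\ge3$ and constants $\gamma,\eta\in(0,1/4]$. Let $\varphi$ be a $d$-CNF formula with $N$ variables, where $N$ is sufficiently large. Implicit constants may depend on $d$, $\gamma$ and $\eta$.

**Definition 4.** A *game* is a rooted tree with all leaves at the same depth. Each level above the leaves is of one of two kinds.

- At a *prover level*, every node has two children.
- At a *verifier level*, all nodes have the same number of children.

Each leaf carries a test on an object that is fixed before play begins. For a given object, the *value* of a leaf is 1 if its test passes and 0 otherwise. The value of a prover node is the maximum over its children, and that of a verifier node is the average. The value of the game is that of its root.

The value is thus the best probability with which the prover can reach a passing leaf against uniformly random verifier moves. We describe games as protocols with a fixed schedule of messages. The prover sends a message bit by bit. If a *check* on the messages fails, play continues, but all leaves below receive a test that always fails.

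### 4.1 From formulas to strings

In a *string game*, the object is a binary string. Each test either always fails or compares one position with a given bit. We need a string that is only slightly longer than an assignment, so we encode assignments with a tensor code of high rate.

Let $r=\lceil2/\gamma\rceil$ and $s=\lceil N^{1/r}\rceil$. Choose a constant $\theta>0$ with $(1+\theta)^r<1+\eta$, and put $\ell=\lceil(1+\theta)s\rceil$. Then $\ell^r\le(1+\eta)N$. By the Gilbert–Varshamov bound, there are a constant $\delta>0$ and a matrix $G\in\mathbb F_2^{\ell\times s}$ such that $Gg$ has more than $2\delta\ell$ nonzero entries for every nonzero $g\in\mathbb F_2^s$. The greedy construction finds $G$ in time $2^{O(\ell)}$.

Let $K$ be the field with $2^{2\ell}$ elements, which can also be constructed in that time. The distance property holds for nonzero $g\in K^s$ as well, as one sees by expanding in a basis of $K$ over $\mathbb F_2$.

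Put $\lambda=\lceil\log s\rceil$ and identify $[s]$ with a subset of $\{0,1\}^{\lambda}$. For $j\in[s]$, let $\chi_j$ be the multilinear polynomial in $\lambda$ variables that is 1 at $j$ and 0 at all other Boolean points. For $x=(j_1,\dots,j_i)\in[s]^i$ and $z=(z_1,\dots,z_i)\in(K^{\lambda})^i$, put $\chi_x(z)=\prod_h\chi_{j_h}(z_h)$. A binary array $X$ indexed by $[s]^i$ has the extension

$$\widehat X(z)=\sum_{x\in[s]^i}X_x\,\chi_x(z).$$

The map $X\mapsto\widehat X$ is linear and injective. The *encoding* of $X$ is the array indexed by $[\ell]^i$ obtained by applying $G$ along each of the $i$ axes. The *slices* of an array are obtained by fixing its last index.

For $0\le i\le r$, the following game $\mathrm{Eval}_i(Y,z,v)$ is meant to confirm that $\widehat X(z)=v$, where the binary array $Y$ is supposed to encode $X$.

- If $i=0$, then $Y$ is a single bit, and the test is whether $Y=v$.
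- If $i>0$, the prover sends $g\in K^s$, and we check that $\sum_jg_j\chi_j(z_i)=v$. The verifier picks $a\in[\ell]$. Play continues with $\mathrm{Eval}_{i-1}(Y_a,z',(Gg)_a)$, where $Y_a$ is the $a$-th slice of $Y$ and $z'=(z_1,\dots,z_{i-1})$.

We first show that every array, whether or not it is an encoding, commits the prover to a single polynomial.

**Lemma 4.** *Let $0\le i\le r$.*

1. *If $Y$ is the encoding of $X$, then $\mathrm{Eval}_i(Y,z,\widehat X(z))$ has value 1 for every $z$.*
2. *For every binary array $Y$ indexed by $[\ell]^i$, there are a binary array $X$ indexed by $[s]^i$ and a set of* bad *points $z$ with the following properties. The bad points form a fraction $o(1)$ of $(K^\lambda)^i$, uniformly in $Y$. If $z$ is not bad and $v\ne\widehat X(z)$, then $\mathrm{Eval}_i(Y,z,v)$ has value at most $1-\delta^i$.*

*Proof.* We use induction on $i$. For $i=0$ both statements hold, with $X=Y$ and no bad points.

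For statement 1, let $X_1,\dots,X_s$ be the slices of $X$. The prover sends $g_j=\widehat{X_j}(z')$, which passes the check. The slice $Y_a$ encodes $\sum_jG_{aj}X_j$, whose extension has value $(Gg)_a$ at $z'$. The induction hypothesis applies.

For statement 2, let $Z_a$ be the array that the induction hypothesis provides for $Y_a$. Call a set $I\subseteq[\ell]$ *small* if $|I|<\delta\ell$. Call a small set *consistent* if there are binary arrays $X_1,\dots,X_s$ with

$$Z_a=\sum_jG_{aj}X_j\qquad\text{for all }a\notin I.$$

The union of two small sets has fewer than $2\delta\ell$ elements. By the distance property, applied to each entry, all consistent sets therefore give the same $X_1,\dots,X_s$. Let $X$ have these slices, and let $X=0$ if no set is consistent.

If a small set $I$ is not consistent, the linear system above has no solution. There are then coefficients $c_a\in\mathbb F_2$, for $a\notin I$, such that

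$$\sum_{a\notin I}c_aG_{aj}=0\ \text{ for all }j,\qquad\sum_{a\notin I}c_aZ_a\ne0.$$

Hence $Q_I=\sum_{a\notin I}c_a\widehat{Z_a}$ is a nonzero polynomial of degree at most $r\lambda$.

Declare $z$ bad if $z'$ is bad for some slice $Y_a$ or is a root of some $Q_I$. Let $\beta_i$ denote the largest fraction of bad points at stage $i$. By the Schwartz–Zippel lemma,

$$\beta_i\le\ell\beta_{i-1}+2^{\ell}\,r\lambda/|K|.$$

As $\beta_0=0$, we get $\beta_i\le r^2\lambda\ell^r2^{-\ell}=o(1)$.

Now suppose that $z$ is not bad, that $v\ne\widehat X(z)$, and that $g$ passes the check. Put

$$I=\{a:(Gg)_a\ne\widehat{Z_a}(z')\}.$$

We show that $I$ is not small. Otherwise there are two cases.

- $I$ is not consistent. Then $Q_I(z')=\sum_{a\notin I}c_a(Gg)_a=0$, so $z$ is bad.
- $I$ is consistent. Put $g^*_j=\widehat{X_j}(z')$. Then $Gg$ and $Gg^*$ agree outside $I$, so $g=g^*$. The check now gives $v=\widehat X(z)$.

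Both cases are contradictory. Thus the verifier picks $a\in I$ with probability at least $\delta$, and the remaining game then has value at most $1-\delta^{i-1}$. The value is therefore at most $1-\delta^i$. ∎

The sum-check protocol [3, 19] reduces satisfiability to evaluations of this kind.

**Lemma 5.** *There is a constant $p>0$ such that one can construct, in time $2^{O(N^\gamma)}$, a string game on strings of length $L\le(1+\eta)N$ with the following properties. If $\varphi$ is satisfiable, some string has value 1. Otherwise every string has value at most $1-p$.*

*Proof.* Index the variables by $[s]^r$, adding unused variables if necessary. The string is a binary array $Y$ indexed by $[\ell]^r$.

We may assume that $\varphi$ has $M\le(2N)^d$ clauses, each with exactly $d$ literals, possibly repeated. Let $x(c,h)$ be the variable of the $h$-th literal of clause $c\in[M]$, and let $b(c,h)$ be the bit that makes this literal true. For $\alpha\in K$, define

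$$F_\alpha(z^1,\dots,z^d;v_1,\dots,v_d)=\sum_{c=1}^{M}\alpha^c\prod_{h=1}^d\chi_{x(c,h)}(z^h)\,\big(v_h+b(c,h)\big).$$

For an assignment $X$, let $P_X(z^1,\dots,z^d)$ be the result of substituting $\widehat X(z^h)$ for each $v_h$. This polynomial has $\mu=dr\lambda$ variables and degree at most 2 in each. Since $K$ has characteristic 2,

$$\sum_{z\in\{0,1\}^{\mu}}P_X(z)=\sum_{c\text{ falsified by }X}\alpha^c.\tag{1}$$

The game is as follows.

1. The verifier picks $\alpha\in K$. The *claim* is initially 0.
2. In each of $\mu$ rounds, the prover sends a univariate polynomial $f$ over $K$ of degree at most 2. We check that $f(0)+f(1)$ equals the claim. The verifier picks $\xi\in K$, and the claim becomes $f(\xi)$.
3. The $\mu$ chosen elements form points $z^1,\dots,z^d$. The prover sends $v_1,\dots,v_d\in K$. We check that $F_\alpha(z^1,\dots,z^d;v_1,\dots,v_d)$ equals the claim.
4. The verifier picks $h\in[d]$, and $\mathrm{Eval}_r(Y,z^h,v_h)$ is played.

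A play involves $O(\ell(\mu+rs))=O(N^\gamma)$ bits, which gives the time bound.

For a given $X$, the *correct polynomial* in a round of step 2 is obtained from $P_X$ by substituting the earlier choices for the earlier variables and summing over Boolean values of the later ones.

Suppose that $X$ satisfies $\varphi$ and that $Y$ is its encoding. The sum (1) is 0. The prover sends the correct polynomials and then $v_h=\widehat X(z^h)$. All checks pass, and the value is 1 by Lemma 4.

Now suppose that $\varphi$ is unsatisfiable. Fix any $Y$ and any strategy of the prover, and take $X$ from statement 2 of Lemma 4. Since $X$ falsifies a clause, the sum (1) is nonzero except with probability $M/|K|$.

If the claim at the start of a round differs from the corresponding sum of $P_X$, any $f$ that passes the check differs from the correct polynomial. The next claim is then also wrong, except with probability $2/|K|$. Moreover, each $z^h$ is uniformly distributed, so it is bad with probability $o(1)$.

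Hence, with probability at least $1/2$, either a check in steps 2–3 fails, or there is an $h$ such that $z^h$ is not bad and $v_h\ne\widehat X(z^h)$. In the second case, step 4 ends in a failing test with probability at least $\delta^r/d$. We may take $p=\delta^r/(2d)$. ∎

### 4.2 From strings to orders

In an *order game*, the object is a linear order on a set $U$. A test is a set of pairs $(u,u')$, and it passes iff $u$ strictly precedes $u'$ for each pair. In particular, $\{(u,u)\}$ always fails. The position of one element among many markers can store almost $\log N$ bits.

**Lemma 6.** *One can construct, in time $2^{O(N^\gamma)}$, an order game with at least one prover level and*

$$|U|\le\Big(\frac{1+\eta}{1-\eta}+o(1)\Big)\frac{N}{\log N}$$

*with the following properties. If $\varphi$ is satisfiable, some order has value 1. Otherwise every order has value at most $1-p$.*

*Proof.* Split the positions of the string in Lemma 5 into blocks of $b=\lfloor(1-\eta)\log N\rfloor$ bits, padding the last block. Let $U$ contain one element $u_i$ for each block, together with markers $m_1,\dots,m_{2^b-1}$. Then $|U|\le\lceil L/b\rceil+N^{1-\eta}$, as required. An order *represents* the string whose $i$-th block is the binary expansion of the number of markers that precede $u_i$.

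Below each leaf of the string game, add $b$ prover levels that name a number $j\in\{0,\dots,2^b-1\}$. Suppose the old test concerns a position in block $i$, and the expansion of $j$ has the required bit there. The new test then consists of the consecutive pairs of the sequence

$$m_1,\dots,m_j,\ u_i,\ m_{j+1},\dots,m_{2^b-1}.$$

In all other cases, the new test always fails.

If a new test passes, exactly $j$ markers precede $u_i$, so the represented string passes the old test. The value of an order is therefore at most that of its string. Equality holds if the markers appear in their natural order, and every string is represented by such an order. ∎

### 4.3 From orders to frameworks

We describe the framework in terms of and-nodes, which are intended to be $\mathtt{in}$, and or-nodes, which are intended to be $\mathtt{out}$.

**Definition 5.** A *network* is a directed graph whose nodes are *and-nodes* and *or-nodes*. One and-node is its *goal*, and some of the and-nodes without predecessors are *tokens*. A *derivation* is a list of distinct nodes in which each and-node comes after all its predecessors and each or-node comes after at least one. It is *successful* if it contains the goal. A network is *alternating* if each arc joins an and-node and an or-node.

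An alternating network is a bipartite framework, with arcs as attacks and the goal as main argument. Lemma 1 gives two facts.

- **(F1)** A successful derivation yields a strongly admissible labelling of the same size that labels the goal $\mathtt{in}$. Label its and-nodes $\mathtt{in}$, its or-nodes $\mathtt{out}$, and all other nodes $\mathtt{undec}$.
- **(F2)** In a strongly admissible labelling that labels the goal $\mathtt{in}$, the $\mathtt{in}$ and-nodes and the $\mathtt{out}$ or-nodes form a successful derivation, when listed in the order of Lemma 1.

The idea is to charge one token for each leaf that the prover's strategy can reach. Each leaf imposes its test on the order of the derivation, unless it is *excused* because the prover has paid for a different move. From the game of Lemma 6, build the following network.

1. For each game node $x$ there is a node $D_x$, whose predecessors are the nodes $D_y$ for the children $y$ of $x$. It is a token if $x$ is a leaf, an or-node if $x$ is a prover node, and an and-node if $x$ is a verifier node.
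2. For each game node $y$ there is an or-node $E_y$, expressing that $y$ is excused. If $y$ has parent $x$, then $E_x$ is a predecessor of $E_y$. If $x$ is a prover node with other child $y'$, then $D_{y'}$ is also a predecessor. The node $E_{\mathrm{root}}$ has no predecessors.
3. Each $u\in U$ is an and-node.
4. For each leaf $x$ and each pair $(u,u')$ in its test there is an or-node $W_{x,u,u'}$. Its predecessors are $u$ and $E_x$, and it is a predecessor of $u'$.
5. The goal is a new and-node, whose predecessors are $D_{\mathrm{root}}$ and all elements of $U$.

Finally, subdivide each arc between nodes of the same type with a node of the other type. This makes the network alternating and does not change which sets of tokens suffice for a successful derivation. Call the result $\mathcal N$, and let $n_0=2^{O(N^\gamma)}$ be its number of nodes. Let $H$ be the product, over the verifier levels, of the number of children per node.

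As an example, take a game with one prover node and two leaves $x$ and $y$, both with test $\{(u,u)\}$. The token $D_x$ excuses $y$ but not $x$. With this token alone, $u$ would have to precede itself, so a successful derivation needs both tokens. An admissible labelling could manage with one, by letting $u$ defend itself and receive the number $\infty$.

**Lemma 7.** *The network $\mathcal N$ has a successful derivation, and a tree decomposition of width at most $|U|+5$ can be constructed along with it. Moreover:*

1. *if $\varphi$ is satisfiable, some successful derivation contains exactly $H$ tokens;*
2. *otherwise, every successful derivation contains at least $(1+p)H$ tokens.*

*Proof.* We argue before the subdivision. With all tokens, every $D_x$ can be derived. Since there is a prover level, so can $E_x$ for every leaf $x$. Then all nodes $W_{x,u,u'}$, all elements of $U$ and the goal can be derived.

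For the decomposition, delete $U$ and merge each $D_x$ with $E_x$. What remains is the game tree, an edge between the two children of each prover node, and some pendant vertices. Every block of this graph is an edge or a triangle, so it has a decomposition with bags of size at most 3. Undoing the merging and adding $U$ to every bag gives size at most $|U|+6$. Each subdividing node is accommodated in an extra bag of size 3.

For statement 1, take an order $\pi$ of value 1. Starting at the root, select all children of each selected verifier node, and one child of value 1 of each selected prover node. Exactly $H$ leaves are selected, and $\pi$ passes all their tests.

Derive $D_x$ for the selected nodes, from the bottom up. A highest unselected node is a child of a prover node and has a selected sibling. We can therefore derive $E_y$ for all unselected $y$, from the top down, and then all nodes $W_{y,u,u'}$ of unselected leaves.

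Now derive the elements $u'\in U$ in the order $\pi$. Each remaining predecessor $W_{x,u,u'}$ belongs to a selected leaf, so $u$ precedes $u'$ and this predecessor can be derived first. Finish with the goal.

For statement 2, fix a successful derivation, and call its nodes *present*. All elements of $U$ are present. Let $\pi$ be the order in which they occur, and let $\mathrm{val}(x)$ be the value of game node $x$ at $\pi$.

Let $T_x$ be the number of present tokens at leaves in the subtree of $x$. Let $H_x$ be defined like $H$, but for this subtree. An immediate induction shows that $T_x\ge H_x$ whenever $D_x$ is present. We claim that

$$D_x\text{ present and }E_x\text{ absent}\quad\Longrightarrow\quad T_x\ge(2-\mathrm{val}(x))\,H_x.\tag{2}$$

We prove this from the bottom up, distinguishing four cases.

- *$x$ is a leaf.* For each pair $(u,u')$ in its test, $W_{x,u,u'}$ precedes $u'$. As $E_x$ is absent, $u$ precedes $W_{x,u,u'}$. Hence $\mathrm{val}(x)=1$, while $T_x=H_x=1$.
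- *$x$ is a verifier node.* For each child $y$, the node $D_y$ is present and $E_y$ is absent. Summing (2) over the children gives (2) for $x$.
- *$x$ is a prover node and $D_y$ is present for both children $y$.* Then $T_x\ge2H_x$.
- *$x$ is a prover node and $D_y$ is present for exactly one child $y$.* Both predecessors of $E_y$ are absent, so $E_y$ is absent. Apply (2) to $y$, using $H_y=H_x$ and $\mathrm{val}(y)\le\mathrm{val}(x)$.

The node $D_{\mathrm{root}}$ is present and $E_{\mathrm{root}}$ is absent. Since $\mathrm{val}(\mathrm{root})\le1-p$, statement 2 follows. ∎

### 4.4 Enlarging the gap

By paying for both moves at a prover node, a derivation can excuse everything below it. Repeating the game within one network would therefore not push the gap beyond 2. Instead, we make every token as expensive as a whole network with its own copy of $U$.

Put $\mathcal N_1=\mathcal N$. To obtain $\mathcal N_{t+1}$, take one *outer* copy of $\mathcal N$. For each of its tokens, take a fresh *inner* copy of $\mathcal N_t$ and identify the goal of that copy with the token. The goal of $\mathcal N_{t+1}$ is the outer goal, and its tokens are those of the inner copies. The network is still alternating.

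**Lemma 8.** *The framework $\mathcal N_t$ has at most $(2n_0)^t$ arguments and a tree decomposition of width at most $|U|+5$. Its goal $A$ is in the grounded extension. Moreover:*

1. *if $\varphi$ is satisfiable, then $\mathrm{opt}(A)\le t\,n_0H^t$;*
2. *otherwise, every strongly admissible labelling that labels $A$ $\mathtt{in}$ has at least $(1+p)^tH^t$ $\mathtt{in}$ arguments.*

*Proof.* We use induction on $t$. Passing from $t$ to $t+1$ multiplies the number of nodes by at most $2n_0$. Each inner copy shares just one node with the outer copy, so their decompositions can be linked at bags containing that node. This does not increase the width. Successful derivations of all inner copies, followed by one of the outer copy, give a successful derivation. Hence $A$ is in the grounded extension by (F1).

If $\varphi$ is satisfiable, we need only $H$ inner copies and at most $n_0$ further nodes. The least length $c_t$ of a successful derivation thus satisfies $c_1\le n_0$ and $c_{t+1}\le n_0+Hc_t$. Statement 1 follows by (F1).

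If $\varphi$ is unsatisfiable, restrict a successful derivation of $\mathcal N_{t+1}$ to the outer copy. This is a successful derivation of $\mathcal N$, so it contains the goals of at least $(1+p)H$ inner copies. Its restriction to each of those copies is a successful derivation of $\mathcal N_t$. The inner copies are disjoint, so the whole derivation contains at least $((1+p)H)^{t+1}$ tokens. Statement 2 follows by (F2). ∎

We can now prove the main result.

**Theorem 9.** *Let $\varepsilon\in(0,1)$. Consider algorithms that receive a bipartite framework with $n$ arguments, an argument in its grounded extension, and a tree decomposition of width $w$, and that have ratio*

$$O\big(2^{(w+\log n)^{1-\varepsilon}}\big).$$

1. *Under SETH, no such algorithm runs in time $(w!)^{1-\varepsilon}n^{O(1)}$.*
2. *Under ETH, no such algorithm runs in time $2^{o(w\log w)}n^{O(1)}$.*

*Proof.* Fix any $d\ge3$. Put $\gamma=\eta=\varepsilon/4$ and $t=\lceil N^{1-2\gamma}\rceil$. Given $\varphi$, construct $\mathcal N_t$ and its decomposition. Both $n$ and the construction time are $2^{O(N^{1-\gamma})}=2^{o(N)}$. Lemmas 6 and 8 give

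$$w+\log n\le N,\qquad w!\le N^w\le2^{\left(\frac{1+\eta}{1-\eta}+o(1)\right)N}.$$

The logarithm of the gap in Lemma 8 is

$$\log\frac{(1+p)^t}{t\,n_0}=\Omega(N^{1-2\gamma})-O(N^{\gamma})=\Omega(N^{1-\varepsilon/2}).$$

The logarithm of the algorithm's ratio is at most $N^{1-\varepsilon}+O(1)$, which is smaller for large $N$. Therefore $\varphi$ is satisfiable iff the returned labelling has size less than $(1+p)^tH^t$.

For statement 1, note that $(1-\varepsilon)\frac{1+\eta}{1-\eta}\le1-\varepsilon/2$. We would decide $d$-SAT in time $2^{(1-\varepsilon/2)N+o(N)}$ for every $d$, contrary to SETH.

For statement 2, take $d=3$. We would decide 3-SAT in time $2^{o(N)}$, contrary to ETH. ∎

## 5 Discussion

Caminada and Harikrishnan [9] trade minimality for tractability. Theorems 2, 3 and 9 show how far their algorithm can be improved when guarantees are measured in terms of treewidth. Polynomial time suffices for ratio $(w!)^{\varepsilon}$. Under SETH, any ratio from 1 up to $2^{w^{1-\varepsilon}}$ requires the same factorial dependence on $w$, up to a factor $(w!)^{o(1)}$. These are worst-case statements, and they do not conflict with the good benchmark results in [9].

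Several ingredients have earlier sources.

- Lemma 5 is an interactive oracle proof whose oracle is barely longer than the witness. Such proofs were constructed by Ron-Zewi and Rothblum [21], also using tensor codes of high rate. The evaluation game is Meir's sum-check for tensor codes [20], and its analysis resembles the test for interleaved codes in [2]. We gave a direct proof because the parameters we need allow a short one.
- Deriving inapproximability from SETH through proof systems was initiated by Abboud, Rubinstein and Williams [1]. Interactive proofs were used for fine-grained reductions in [10].
- Enlarging a gap by substituting an instance into itself is a standard device; see for instance [17].

The step that is specific to strong admissibility is Lemma 7. There a well-founded order serves as the oracle, the interaction costs only constant width, and a failed test is paid for in the size of the explanation.

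Two questions remain open. First, our frameworks nest many copies of $U$. This keeps the treewidth small, but we obtain no corresponding result for pathwidth. Second, in terms of $n$ alone we exclude the ratio $2^{(\log n)^{1-\varepsilon}}$. We do not know whether the factorial bound also holds for ratio $n^{c}$ with a constant $c>0$.

## 6 Epilogue

### 6.1 The cost of the min-max numbering

In [9] it is observed that computing the min-max numbering adds little to the runtime of constructing a labelling. Once the size of the labelling must be guaranteed, the requirement of a finite numbering becomes the dominant cost.

**Theorem 10.** *A smallest admissible labelling that labels $A$ $\mathtt{in}$ can be computed in time $2^{O(w)}\cdot n$. For acyclic frameworks, so can a smallest strongly admissible one.*

*Proof.* Omit the orders from the algorithm of Theorem 2, together with the precedence requirements in (O1) and (O2). What remains is the definition of admissibility, and there are at most $4^{w+1}$ signatures. In an acyclic framework, a topological order shows that every admissible labelling satisfies Lemma 1. ∎

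Under ETH, then, exact minimality for admissible labellings has a strictly smaller dependence on $w$ than any constant-factor approximation for strongly admissible labellings.

### 6.2 Strongly admissible sets

The strongly admissible sets are exactly the sets of $\mathtt{in}$ arguments of strongly admissible labellings [7]. Minimising their cardinality is the problem studied in [13], and our bounds carry over to it.

**Theorem 11.** *Theorems 2, 3 and 9 also hold for the smallest strongly admissible set that contains $A$, with the same assumptions.*

*Proof.* In the dynamic program, count only $\mathtt{in}$ arguments. The proof of Theorem 3 is unchanged. In Lemma 8, the upper bound on the size of a labelling also bounds its number of $\mathtt{in}$ arguments, and the lower bound already counts only those. The proof of Theorem 9 therefore applies as it stands. ∎

## References

[1] A. Abboud, A. Rubinstein and R. Williams. Distributed PCP theorems for hardness of approximation in P. In *Proceedings of FOCS*, 2017.

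[2] S. Ames, C. Hazay, Y. Ishai and M. Venkitasubramaniam. Ligero: lightweight sublinear arguments without a trusted setup. In *Proceedings of CCS*, 2017.

[3] L. Babai, L. Fortnow and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1, 1991.

[4] P. Baroni and M. Giacomin. On principle-based evaluation of extension-based argumentation semantics. *Artificial Intelligence*, 171:675–700, 2007.

[5] O. Ben-Zwi, D. Hermelin, D. Lokshtanov and I. Newman. Treewidth governs the complexity of target set selection. *Discrete Optimization*, 8, 2011.

[6] M. Bonamy, Ł. Kowalik, J. Nederlof, M. Pilipczuk, A. Socała and M. Wrochna. On directed feedback vertex set parameterized by treewidth. In *Proceedings of WG*, 2018.

[7] M. Caminada and P. E. Dunne. Strong admissibility revisited: theory and applications. *Argument & Computation*, 10:277–300, 2019.

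[8] M. Caminada and P. E. Dunne. Minimal strong admissibility: a complexity analysis. In *Proceedings of COMMA*, pages 135–146, 2020.

[9] M. Caminada and S. Harikrishnan. Strong admissibility, a tractable algorithmic approach (proofs). arXiv:2204.03551, 2022. Journal version in *Argument & Computation*, doi:10.3233/AAC-230012.

[10] L. Chen, S. Goldwasser, K. Lyu, G. N. Rothblum and A. Rubinstein. Fine-grained complexity meets IP = PSPACE. In *Proceedings of SODA*, 2019.

[11] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[12] W. Dvořák, R. Pichler and S. Woltran. Towards fixed-parameter tractable algorithms for abstract argumentation. *Artificial Intelligence*, 186, 2012.

[13] W. Dvořák and J. P. Wallner. Computing strongly admissible sets. In *Proceedings of COMMA*, pages 179–190, 2020.

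[14] M. Hecher. Treewidth-aware reductions of normal ASP to SAT – is normal ASP harder than SAT after all? *Artificial Intelligence*, 304, 2022.

[15] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[16] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

[17] D. Karger, R. Motwani and G. D. S. Ramkumar. On approximating the longest path in a graph. *Algorithmica*, 18, 1997.

[18] D. Lokshtanov, D. Marx and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47, 2018.

[19] C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39, 1992.

[20] O. Meir. IP = PSPACE using error-correcting codes. *SIAM Journal on Computing*, 42, 2013.

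[21] N. Ron-Zewi and R. D. Rothblum. Local proofs approaching the witness length. In *Proceedings of FOCS*, 2020.
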